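\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\cI}{\mathcal{I}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof for Proximal Point Algorithms\\ with Fixed Point Constraints}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Minimization of a finite sum of continuous convex functions over the common fixed points of firmly nonexpansive mappings on a real Hilbert space is revisited. Iiduka (2016) introduced two incremental proximal point algorithms for this problem. His theorems state that, for bounded iterates, every weak sequential cluster point of the Halpern-type algorithm is a solution, and so is at least one weak sequential cluster point of the Krasnosel'ski\u\i-Mann-type algorithm. Short proofs of both theorems are given under the original hypotheses. Each cycle of either algorithm is assigned a penalized objective value, and one subgradient inequality, taken at the cluster point, turns a bound on these values into feasibility and optimality. The first theorem follows from a bound on their upper limit and the second from a bound on their lower limit. No case distinction and no bound on subgradients along the iterates are needed.

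\section{Introduction}\label{sec:1}

A convex constraint set that is hard to project onto can often be described as the fixed point set of a nonexpansive mapping that is easy to evaluate \cite{yamada}. This leads to the following problem in a real Hilbert space $H$: given continuous convex functions $f^{(i)}$ and firmly nonexpansive mappings $T^{(i)}$,
\begin{align}\label{problem}
\text{minimize } \sum_{i=1}^I f^{(i)}(x) \text{ subject to } x\in\bigcap_{i=1}^I \Fix\big(T^{(i)}\big).
\end{align}

Iiduka \cite{iiduka} proposed two algorithms for \eqref{problem}. Both run through $i=1,\dots,I$ and apply a proximity operator of $f^{(i)}$, then $T^{(i)}$, and then an averaging step. The averaging is that of Halpern \cite{halpern} in the first algorithm and that of Krasnosel'ski\u\i\ and Mann \cite{kra,mann} in the second. The main result, \cite[Theorem 3.1]{iiduka}, says that all weak sequential cluster points of the first algorithm solve \eqref{problem}. Its companion, \cite[Theorem 4.1]{iiduka}, gives one such point for the second. The objective here is a simpler proof of both.

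Several related analyses are available. Incremental proximal methods without fixed point constraints were studied by Bertsekas \cite{bertsekas} and recently by Pischke \cite{pischke}, under Lipschitz-type conditions. Penalty schemes \cite{acp,cnp} treat constraint sets given as the minimizers of a convex function, under a summability condition on its conjugate. Stochastic Halpern-type algorithms are analyzed in \cite{iiduka2} along the lines of \cite{iiduka}. No proof of the two theorems other than the original one is known to the present author.

The proof below combines three ingredients.

(I) \emph{A penalized value.} The function values at the proximal points and the squared residuals of cycle $n$ are collected in one number $E_n$. Such quantities are familiar from alternating minimization \cite{acker,bcr} and penalty schemes \cite{acp,cnp}. The inequality that bounds $E_n$ rearranges standard estimates, which also appear in \cite[(3.7) and Lemma 4.1]{iiduka}.

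(II) \emph{Linearization at the cluster point.} Each $f^{(i)}$ is bounded below using one subgradient at the weak limit under examination. If $E_n$ is asymptotically at most the optimal value, the resulting inequality shows both that the residuals vanish and that the limit is optimal (Lemma \ref{lem:key}). This applies along any subsequence and to both algorithms, and it is the source of the simplification.

(III) \emph{Slow motion of the Halpern iterates.} The difference of successive iterates is negligible compared with the proximal step size. This estimate and the recursion behind it are due to Iiduka \cite[Lemma 3.2(i)]{iiduka}. They are proved again here, with the classical resolvent identity in place of an auxiliary proximal sequence and a monotonicity computation.

The two proofs compare as follows. After (III), the original proof shows that the residuals vanish and transfers them to the outer iterate $x_n$. It then returns to the basic inequality and transfers the function values to $x_n$ by a uniform bound on subgradients. It concludes with Opial's lemma and weak lower semicontinuity. For the second theorem, these steps are repeated in each of two cases, according to whether $(x_n)$ is eventually Fej\'er monotone with respect to the solution set. Lemma \ref{lem:key} and one telescoping sum for each algorithm replace all of this, namely \cite[Lemmas 3.2(ii), 3.2(iii), 3.3, 4.2, and 4.3]{iiduka}. Neither $f^{(i)}(x_n)$ nor $T^{(i)}(x_n)$ is ever estimated. This also closes a gap, since in infinite dimensions the uniform bound on subgradients does not follow from continuity and boundedness alone.

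Section \ref{sec:2} lists the standard facts that are used. Sections \ref{sec:3} and \ref{sec:4} state and prove the two theorems. Section \ref{sec:5} gives an example concerning the subgradient bound and records which hypotheses can be relaxed. Section \ref{sec:6} is a summary.

\section{Mathematical Preliminaries}\label{sec:2}

Throughout, $H$ is a real Hilbert space, $\mathbb{N}:=\{0,1,2,\dots\}$, and $\rightharpoonup$ denotes weak convergence. A weak sequential cluster point of a sequence is the weak limit of one of its subsequences. Every bounded sequence in $H$ has one. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$.

\subsection{Firmly nonexpansive mappings and proximity operators}

Let $T\colon H\to H$ and $A:=\mathrm{Id}-T$. The mapping $T$ is \emph{firmly nonexpansive} if
\begin{align}\label{firm}
\|T(y)-T(x)\|^2+\|A(y)-A(x)\|^2\le\|y-x\|^2\quad(x,y\in H).
\end{align}
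Such a mapping is nonexpansive, i.e., $1$-Lipschitz. Substituting $T=\mathrm{Id}-A$ and expanding turns \eqref{firm} into
\begin{align}\label{coco}
\|A(y)-A(x)\|^2\le\langle A(y)-A(x),y-x\rangle\quad(x,y\in H).
\end{align}
For a continuous convex function $h\colon H\to\mathbb{R}$, the point $\Prox_h(v)$ is the unique minimizer of $h+\frac12\|\cdot-v\|^2$. The set $\partial h(x)$ consists of all $g\in H$ such that $h(y)\ge h(x)+\langle y-x,g\rangle$ for every $y\in H$.

\begin{prop}[{\cite[Propositions 12.26, 12.27, and 16.14]{bc}}]\label{prop}
Let $h\colon H\to\mathbb{R}$ be continuous and convex, and let $\gamma>0$.
\begin{enumerate}
\item[{\em (i)}] $p=\Prox_{\gamma h}(v)$ if and only if $(v-p)/\gamma\in\partial h(p)$.
\item[{\em (ii)}] $\Prox_{\gamma h}$ is nonexpansive.
\item[{\em (iii)}] $\partial h(x)\neq\emptyset$ for every $x\in H$.
\end{enumerate}
\end{prop}

\subsection{The optimization problem}

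Let $\cI:=\{1,\dots,I\}$.

\begin{prob}\label{prob}
Suppose that
\begin{enumerate}
\item[{\em (A1)}] each $T^{(i)}\colon H\to H$ $(i\in\cI)$ is firmly nonexpansive, and $X:=\bigcap_{i\in\cI}\Fix(T^{(i)})\ne\emptyset$;
\item[{\em (A2)}] each $f^{(i)}\colon H\to\mathbb{R}$ $(i\in\cI)$ is continuous and convex.
\end{enumerate}
Minimize $f:=\sum_{i\in\cI}f^{(i)}$ over $X$.
\end{prob}

Write $f^\star:=\inf_X f\in[-\infty,\infty)$ and let $X^\star$ be the solution set. It is not assumed that $X^\star\neq\emptyset$.

\section{The Halpern-type Algorithm}\label{sec:3}

The first algorithm of \cite{iiduka} and its hypotheses are as follows.

\begin{algo}\label{algo:H}
Choose $x_0,u^{(1)},\dots,u^{(I)}\in H$, $(\alpha_n)\subset(0,1]$, and $(\gamma_n)\subset(0,\infty)$. For $n\in\mathbb{N}$, set $x_n^{(0)}:=x_n$, compute for $i=1,\dots,I$
\begin{align}
y_n^{(i)}&:=\Prox_{\gamma_nf^{(i)}}\big(x_n^{(i-1)}\big),\qquad z_n^{(i)}:=T^{(i)}\big(y_n^{(i)}\big),\label{yz}\\
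x_n^{(i)}&:=\alpha_nu^{(i)}+(1-\alpha_n)z_n^{(i)},\label{H}
\end{align}
and set $x_{n+1}:=x_n^{(I)}$.
\end{algo}

\begin{assum}\label{as:H}
The step sizes satisfy $\alpha_n\to0$, $\gamma_n\to0$, and
\begin{gather*}
\text{\em (C1) } \sum_{n=0}^\infty\alpha_n=\infty,\qquad
\text{\em (C2) } \frac1{\alpha_{n+1}}\left|\frac1{\gamma_{n+1}}-\frac1{\gamma_n}\right|\to0,\qquad
\text{\em (C3) } \frac1{\gamma_{n+1}}\left|1-\frac{\alpha_n}{\alpha_{n+1}}\right|\to0,\\
\text{\em (C4) } \frac{|\gamma_{n+1}-\gamma_n|}{\alpha_{n+1}\gamma_{n+1}^2}\to0,\qquad
\text{\em (C5) } \frac{\alpha_n}{\gamma_n}\to0.
\end{gather*}
\end{assum}

\begin{assum}\label{as:B}
For each $i\in\cI$, $\sup_n\|y_n^{(i)}\|<\infty$.
\end{assum}

\begin{thm}[{\cite[Theorem 3.1]{iiduka}}]\label{thm:H}
Let (A1), (A2), and Assumptions \ref{as:H} and \ref{as:B} hold for Algorithm \ref{algo:H}. Then, for each $i\in\cI$, every weak sequential cluster point of $(x_n^{(i)})_{n\in\mathbb{N}}$ lies in $X^\star$.
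\end{thm}

\subsection{Proof of Theorem \ref{thm:H}}

Define the residual and the penalized value of cycle $n$ by
\begin{align}\label{E}
R_n:=\sum_{i\in\cI}\Big(\|x_n^{(i-1)}-y_n^{(i)}\|^2+\|y_n^{(i)}-z_n^{(i)}\|^2\Big),\qquad
E_n:=\sum_{i\in\cI}f^{(i)}\big(y_n^{(i)}\big)+\frac{R_n}{2\gamma_n}.
\end{align}
The first lemma does not involve the averaging rule \eqref{H}, so it serves for both algorithms.

\begin{lem}\label{lem:key}
Assume (A1), (A2), and $0<\gamma_n\to0$. Let $(x_n^{(i)})_{n\in\mathbb{N}}$ $(0\le i\le I)$ be any sequences in $H$, and define $y_n^{(i)}$, $z_n^{(i)}$, and $E_n$ by \eqref{yz} and \eqref{E}.
\begin{enumerate}
\item[{\em (i)}] For all $x\in X$ and $n\in\mathbb{N}$,
\begin{align}\label{upper}
2\gamma_n\big(E_n-f(x)\big)\le\sum_{i\in\cI}\Big(\|x_n^{(i-1)}-x\|^2-\|z_n^{(i)}-x\|^2\Big).
\end{align}
\item[{\em (ii)}] Suppose that Assumption \ref{as:B} holds and that
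\begin{align}\label{link}
\|x_n^{(i)}-z_n^{(i)}\|\le\|x_n^{(i-1)}-z_n^{(i)}\|+o(1)\quad(i\in\cI).
\end{align}
Suppose also that, along some subsequence, $\limsup E_n\le f^\star$ and one entry of the list
\begin{align}\label{list}
x_n^{(0)},\ y_n^{(1)},\ z_n^{(1)},\ x_n^{(1)},\ \dots,\ y_n^{(I)},\ z_n^{(I)},\ x_n^{(I)}
\end{align}
converges weakly to $\bar x$. Then all entries converge weakly to $\bar x$ along that subsequence, and $\bar x\in X^\star$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Proposition \ref{prop}(i) gives
\begin{align*}
2\gamma_n\big(f^{(i)}(y_n^{(i)})-f^{(i)}(x)\big)
&\le2\big\langle x_n^{(i-1)}-y_n^{(i)},\,y_n^{(i)}-x\big\rangle\\
&=\|x_n^{(i-1)}-x\|^2-\|y_n^{(i)}-x\|^2-\|x_n^{(i-1)}-y_n^{(i)}\|^2.
\end{align*}
Since $T^{(i)}(x)=x$, \eqref{firm} gives $\|y_n^{(i)}-z_n^{(i)}\|^2\le\|y_n^{(i)}-x\|^2-\|z_n^{(i)}-x\|^2$. Add the two inequalities and sum over $i$.

(ii) All limits are taken along the subsequence. Choose $g^{(i)}\in\partial f^{(i)}(\bar x)$ by Proposition \ref{prop}(iii). Then
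\begin{align}\label{lower}
f(\bar x)+\sum_{i\in\cI}\big\langle y_n^{(i)}-\bar x,\,g^{(i)}\big\rangle+\frac{R_n}{2\gamma_n}\le E_n.
\end{align}
The inner products are bounded and $E_n$ is bounded above, so $R_n=O(\gamma_n)\to0$. By this and \eqref{link}, the distances between neighbors in \eqref{list} tend to $0$. Hence all entries converge weakly to $\bar x$. The inner products in \eqref{lower} therefore tend to $0$, and \eqref{lower} gives $f(\bar x)\le f^\star$.

Finally, fix $i\in\cI$ and let $A:=\mathrm{Id}-T^{(i)}$. Since $\|A(y_n^{(i)})\|^2\le R_n\to0$ and $y_n^{(i)}\rightharpoonup\bar x$, passing to the limit in \eqref{coco} with $y=y_n^{(i)}$ and $x=\bar x$ gives $\|A(\bar x)\|^2\le0$.\footnote{This is the firmly nonexpansive case of Browder's demiclosedness principle \cite{browder}.} Thus $\bar x\in X$, and so $\bar x\in X^\star$.
\end{proof}

For the rest of this section, the hypotheses of Theorem \ref{thm:H} are in force. All entries of \eqref{list} are then bounded in $n$, by Assumption \ref{as:B}, the nonexpansivity of $T^{(i)}$, and \eqref{H}.

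\begin{lem}\label{lem:slow}
$\|x_{n+1}-x_n\|=o(\gamma_n)$.
\end{lem}

\begin{proof}
By (C2) and (C3), both $\theta_n:=1-\gamma_n/\gamma_{n-1}$ and $\alpha_n-\alpha_{n-1}$ are $o(\alpha_n\gamma_n)$. The point $v:=x_{n-1}^{(i-1)}+\theta_n(y_{n-1}^{(i)}-x_{n-1}^{(i-1)})$ satisfies
\[
\frac{v-y_{n-1}^{(i)}}{\gamma_n}=\frac{x_{n-1}^{(i-1)}-y_{n-1}^{(i)}}{\gamma_{n-1}},
\]
so $y_{n-1}^{(i)}=\Prox_{\gamma_nf^{(i)}}(v)$ by Proposition \ref{prop}(i); this is the resolvent identity. Thus $z_n^{(i)}$ and $z_{n-1}^{(i)}$ are the images of $x_n^{(i-1)}$ and $v$ under the same nonexpansive mapping $T^{(i)}\circ\Prox_{\gamma_nf^{(i)}}$. By \eqref{H} and boundedness,
\begin{align*}
\|x_n^{(i)}-x_{n-1}^{(i)}\|
&\le(1-\alpha_n)\|z_n^{(i)}-z_{n-1}^{(i)}\|+|\alpha_n-\alpha_{n-1}|\,\|u^{(i)}-z_{n-1}^{(i)}\|\\
&\le(1-\alpha_n)\|x_n^{(i-1)}-x_{n-1}^{(i-1)}\|+o(\alpha_n\gamma_n).
\end{align*}
Chaining these $I$ inequalities and using $(1-\alpha_n)^I\le1-\alpha_n$ yields
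\[
\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+o(\alpha_n\gamma_n).
\]
Divide by $\gamma_n$ and put $r_n:=\|x_{n+1}-x_n\|/\gamma_n$. Since $1/\gamma_n=1/\gamma_{n-1}+o(\alpha_n)$ by (C2) and $(x_n)$ is bounded,
\[
r_n\le(1-\alpha_n)r_{n-1}+o(\alpha_n).
\]
The usual argument for such recursions (cf.\ \cite{xu}) finishes the proof. Given $\varepsilon>0$, there is $m$ such that $r_n-\varepsilon\le(1-\alpha_n)(r_{n-1}-\varepsilon)$ for all $n>m$. Hence $r_n-\varepsilon\le r_m\prod_{k=m+1}^n(1-\alpha_k)$, and the product tends to $0$ by (C1). Therefore $r_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:H}]
By \eqref{H} and (C5), $\|x_n^{(i)}-z_n^{(i)}\|=O(\alpha_n)=o(\gamma_n)$. In particular, \eqref{link} holds. Fix $x\in X$. Since $\|\cdot-x\|^2$ is Lipschitz on bounded sets, replacing $z_n^{(i)}$ by $x_n^{(i)}$ changes the sum in \eqref{upper} by $o(\gamma_n)$. The sum then telescopes, and Lemma \ref{lem:slow} gives
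\[
2\gamma_n\big(E_n-f(x)\big)\le\|x_n-x\|^2-\|x_{n+1}-x\|^2+o(\gamma_n)=o(\gamma_n).
\]
As $x\in X$ is arbitrary, $\limsup_{n\to\infty}E_n\le f^\star$. Lemma \ref{lem:key}(ii) now applies to every weakly convergent subsequence of $(x_n^{(i)})_{n\in\mathbb{N}}$.
\end{proof}

\section{The Krasnosel'ski\u\i-Mann-type Algorithm}\label{sec:4}

The second algorithm of \cite{iiduka} differs from the first only in its averaging step.

\begin{algo}\label{algo:KM}
Proceed as in Algorithm \ref{algo:H}, with \eqref{H} replaced by
\begin{align}\label{KM}
x_n^{(i)}:=\alpha_nx_n^{(i-1)}+(1-\alpha_n)z_n^{(i)}.
\end{align}
\end{algo}

\begin{assum}\label{as:KM}
The step sizes satisfy
\[
\text{\em (C6) } 0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1,\qquad
\text{\em (C7) } \gamma_n\to0,\qquad
\text{\em (C8) } \sum_{n=0}^\infty\gamma_n=\infty.
\]
\end{assum}

\begin{thm}[{\cite[Theorem 4.1]{iiduka}}]\label{thm:KM}
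Let (A1), (A2), and Assumptions \ref{as:B} and \ref{as:KM} hold for Algorithm \ref{algo:KM}. Then some point of $X^\star$ is a weak sequential cluster point of $(x_n^{(i)})_{n\in\mathbb{N}}$ for every $i\in\cI$.
\end{thm}

\subsection{Proof of Theorem \ref{thm:KM}}

Condition \eqref{link} holds because $x_n^{(i)}-z_n^{(i)}=\alpha_n(x_n^{(i-1)}-z_n^{(i)})$. Fix $x\in X$. By \eqref{KM} and the convexity of $\|\cdot\|^2$,
\[
(1-\alpha_n)\Big(\|x_n^{(i-1)}-x\|^2-\|z_n^{(i)}-x\|^2\Big)\le\|x_n^{(i-1)}-x\|^2-\|x_n^{(i)}-x\|^2.
\]
Summing over $i$ and using \eqref{upper} gives
\[
2(1-\alpha_n)\gamma_n\big(E_n-f(x)\big)\le\|x_n-x\|^2-\|x_{n+1}-x\|^2.
\]
The partial sums of the right side are at most $\|x_0-x\|^2$, whereas $\sum_n(1-\alpha_n)\gamma_n=\infty$ by (C6) and (C8). Hence $\liminf_{n\to\infty}E_n\le f(x)$. As $x\in X$ is arbitrary, $\liminf_{n\to\infty}E_n\le f^\star$. Choose a subsequence along which $E_n$ tends to its lower limit and the bounded sequence $(y_n^{(1)})$ converges weakly. Lemma \ref{lem:key}(ii) gives the conclusion. \qed

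\section{Example and Remarks}\label{sec:5}

Nothing in this section is needed for the proofs above.

\subsection{The uniform bound on subgradients}

The proofs of \cite[Lemmas 3.3(i) and 4.2(iii)]{iiduka} use an estimate
\[
f^{(i)}(x_n)-f^{(i)}(y_n^{(i)})\le M\|x_n-y_n^{(i)}\|
\]
with $M$ independent of $n$. It is inferred from the boundedness of the iterates and the local boundedness of $\partial f^{(i)}$. This inference is valid in finite dimensions, but not in every Hilbert space.

On $\ell^2$, let $h(\xi):=\sum_{k\ge1}\xi_k^{2k}$. The series converges uniformly on each ball of radius $1/4$, so $h$ is finite, continuous, and convex. Let $e_k$ be the $k$th unit vector and $w_k:=(1-1/k)e_k$. Both sequences are bounded and $\|e_k-w_k\|\to0$, yet
\[
h(e_k)-h(w_k)=1-(1-1/k)^{2k}\to1-\exp(-2)>0.
\]
The example concerns only that inference; these sequences are not claimed to be iterates of either algorithm. Inequality \eqref{lower} avoids the issue because its subgradients do not depend on $n$.

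\subsection{Hypotheses that can be relaxed}

Condition (C4) was not used; it is in fact a consequence of (C2), which forces $\gamma_{n+1}/\gamma_n\to1$. In Theorem \ref{thm:KM}, (C6) and (C8) were used only through $\sum_n(1-\alpha_n)\gamma_n=\infty$.

Both theorems also hold for proper, lower semicontinuous, convex functions $f^{(i)}\colon H\to(-\infty,\infty]$, provided that $f$ is finite at some point of $X$. Parts (i) and (ii) of Proposition \ref{prop} remain valid for such functions, and part (iii) entered only through \eqref{lower}. Two standard properties \cite[Chapter 9]{bc} take its place. Each $f^{(i)}$ has a continuous affine minorant, which gives $R_n=O(\gamma_n)$ along the subsequence. Each $f^{(i)}$ is also weakly lower semicontinuous, which then gives $f(\bar x)\le\liminf\sum_if^{(i)}(y_n^{(i)})\le\limsup E_n\le f^\star$.

\section{Conclusion}\label{sec:6}

Both convergence theorems of \cite{iiduka} were derived from one lemma on the penalized value $E_n$. Halpern averaging gives $\limsup E_n\le f^\star$, so every weak sequential cluster point is a solution. Krasnosel'ski\u\i-Mann averaging gives $\liminf E_n\le f^\star$, so at least one is. In both cases the existence of a solution is part of the conclusion. Since the lemma depends on the averaging rule only through \eqref{link}, it may be of use for other incremental schemes.

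\end{document}
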